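\documentclass[leqno,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\UE}{{\sf E}}
\newcommand{\UP}{{\sf P}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\ }

\title{How many folds keep the oracle property?\\ Cross-validated RePS under independent Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines what $K$-fold cross-validation selects when it tunes the Lasso-type estimator built on the ReParametrization map for Sparsity (RePS). We study global minimizers in the linear model with independent Gaussian covariates and errors, a fixed sparse signal, $p\ge n$, $K+\log p=n^{o(1)}$, and a fine grid of penalties. Cross-validation then chooses a micro-penalty $\hat\lambda\ll n^{-1/2}$ by itself, and the estimator has the oracle property if and only if $\kappa=K/\log p$ tends to zero. If $\kappa$ has a positive finite limit, the number of false positives converges in law to the number of points of a Poisson process lying above the minimizer of an explicit shot noise. If $\kappa\to\infty$, this number is asymptotic to $c\sqrt\kappa\log\kappa$, with an explicit constant $c\approx0.28$. The same three regimes, with other constants, hold for every bridge penalty of exponent $0<q<1$.
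\end{abstract}

\section{Introduction}
Oracle theorems for non-convex estimators usually prescribe a deterministic sequence of tuning parameters \cite{FL,KF,ZZ}. A recent example is the RePS estimator of Nishiyama \cite{Nis}, which applies an $\ell_1$ penalty behind a smooth change of parameter. Its theory concerns a local minimizer near the truth and micro-penalties $0<\lambda\ll n^{-1/2}$, and it gives no rule for choosing $\lambda$ in this range. For the global minimizer the choice matters, because some micro-penalties admit noise variables (Lemma \ref{lem:structure}). We ask whether ordinary $K$-fold cross-validation finds a good one, and how many false positives it produces when it does not.

In fixed dimension, cross-validation is inconsistent for model selection unless the training fraction tends to zero \cite{Shao,PZ}; see \cite{CD} for the Lasso. In high dimension, the closest work is that of Feng and Yu \cite{FY}. They prove a restricted form of selection consistency for more general models than ours, again with a vanishing training fraction. Risk bounds for the $K$-fold cross-validated Lasso are given in \cite{HM,CLC}, and Zhu and Jiang \cite{ZJ} study how the smaller training sample shifts the selected penalty. There are also positive indications. Yang \cite{Yang} showed that the validation sample need not dominate when the competing procedures do not both converge at the parametric rate, and Meinshausen \cite{Mei} conjectured selection consistency for the cross-validated relaxed Lasso. Finally, Breiman and Spector \cite{BS,Bre} found in simulations that a few folds tune subset selection better than leave-one-out does.

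For RePS we obtain an exact form of this last effect. A noise variable enters the fit with a jump. With many folds, a noise variable well above the entry threshold is selected in every training sample, and cross-validation rewards it. Only the variables close to the threshold are charged for having been selected. Cross-validation therefore looks for gaps among the largest noise scores, and more folds allow it to exploit narrower gaps.

Write $\kappa=K/\log p$. Our results concern global minimizers under Assumption \ref{ass}: independent Gaussian design and errors, a fixed sparse signal, $p\ge n$, $K+\log p=n^{o(1)}$, and a fine grid.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \textbf{A Sharp Condition for the Oracle Property:} Cross-validation selects a micro-penalty, and the resulting estimator has the oracle property if and only if $\kappa\to0$ (Theorems \ref{thm:normal} and \ref{thm:few}, Corollary \ref{cor}). The training fraction may tend to one.
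\item \textbf{The Critical Law:} If $\kappa$ converges in $(0,\infty)$, the number of false positives has an explicit limit law, which does not depend on the signal, the noise level or the smoothing parameters (Theorem \ref{thm:critical}).
\item \textbf{The Exact Cost of Many Folds:} If $\kappa\to\infty$, the number of false positives is $(c+o_{\UP}(1))\sqrt\kappa\log\kappa$, where $c\approx0.28$ (Theorem \ref{thm:many}).
\end{itemize}
The proofs cover the bridge penalties at the same time.

\section{Framework and definitions}

\subsection{Linear regression with RePS}
We observe $y=X\theta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$ has rows $x_i^\top$. For constants $\nu,\sigma>0$, the RePS map of \cite{Nis} is
\[
\phi(\beta)_j=\beta_j\Big(1-e^{-\nu|\beta_j|^3/M(\beta)}\Big),\qquad M(\beta)=\sigma\log\sum_{j=1}^pe^{\beta_j^2/\sigma}.
\]
The estimator is $\phi(\hat\beta)$, where $\hat\beta$ minimizes $\frac1{2n}\|y-X\phi(\beta)\|^2+\lambda\|\beta\|_1$. Lemma \ref{lem:penalty} shows that $\phi$ is a bijection. Hence this is least squares with the non-separable penalty $\lambda P(\theta)$, where $P(\theta)=\|\phi^{-1}(\theta)\|_1$.

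Throughout, $P$ is either this penalty, in which case we put $q=1/4$, or the bridge penalty $\sum_j|\theta_j|^q$ with a fixed $q\in(0,1)$.

\subsection{$K$-fold cross-validation}
Split the observations deterministically into folds $\mathcal I_1,\dots,\mathcal I_K$ of equal size, and put $\mathcal I_0=\emptyset$. Let $m_0=n$, and $m_k=m=n(1-1/K)$ for $k\ge1$. Let $\hat\theta^{(k)}(\lambda)$ be a global minimizer of
\[
Q_k(\theta)=\frac1{2m_k}\sum_{i\notin\mathcal I_k}(y_i-x_i^\top\theta)^2+\lambda P(\theta),\qquad 0\le k\le K,
\]
chosen as a measurable function of the data outside $\mathcal I_k$. Given a grid $\Lambda$, let $\hat\lambda$ be any minimizer over $\Lambda$ of
\[
\CV(\lambda)=\sum_{k=1}^K\sum_{i\in\mathcal I_k}\big(y_i-x_i^\top\hat\theta^{(k)}(\lambda)\big)^2 .
\]
As in \cite{CLC,ZJ}, the same penalty is then used on the full sample: $\hat\theta=\hat\theta^{(0)}(\hat\lambda)$. Let $\cS$ and $\hat\cS$ be the supports of $\theta^*$ and $\hat\theta$, and let $\FP=|\hat\cS\setminus\cS|$.

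\begin{assumption}[Design, folds and grid]\label{ass}
As $n\to\infty$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] The $x_i\sim\mathcal N(0,I_p)$ and $\epsilon_i\sim\mathcal N(0,\tau^2)$ are independent. The quantities $\tau>0$, $s=|\cS|\ge1$ and $\theta^*_\cS$ are fixed.
\item[(ii)] $p\ge n$, $K\ge2$ divides $n$, and $L:=K+\log p=n^{o(1)}$.
\item[(iii)] $\Lambda\subset(0,\infty)$ is deterministic and $\log|\Lambda|=O(\log p)$. Every point of $[n^{-1},n^{-1/2}]$ is, uniformly, within a factor $1+o(1/L)$ of a point of $\Lambda$.
\end{itemize}
\end{assumption}
This assumption is in force in all statements below. The grid may also contain arbitrarily small and arbitrarily large penalties.

\subsection{The limiting objects}
Let $\Phi$ be the standard normal distribution function, and let $\gamma=1/(2-q)$, so that $\gamma=4/7$ for RePS. Let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $e^{-x}dx$, and write $\Pi(u,\infty)$ for its number of points above $u$. For $a>0$ define the shot noise
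\begin{equation}\label{eq:Psi}
\Psi_a(u)=\sum_{\zeta\in\Pi}\psi_a(\zeta-u),\qquad \psi_a(x)=\frac1a\Phi'\Big(\frac xa\Big)-\gamma\,\Phi\Big(\frac xa\Big),
\end{equation}
and put $\Psi_a(+\infty)=0$. Next let
\[
J(\vartheta)=\int_{\mathbb R}\big(1-e^{-\vartheta\Phi'(z)}\big)\,dz .
\]
This function is strictly concave, with $J(0)=0$, $J'(0)=1>\gamma$ and $J'(\infty)=0$. So $J(\vartheta)=\gamma\vartheta$ has a unique positive root $\vartheta_*$. Put
\begin{equation}\label{eq:cq}
d_*=\gamma-J'(\vartheta_*)>0,\qquad c_q=\frac1{2\sqrt2\,\vartheta_*d_*}.
\end{equation}
For RePS, the power series of $J$ gives $\vartheta_*\approx4.74$, $d_*\approx0.265$ and $c_{1/4}\approx0.28$.

\medskip
\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and $\theta_A$ for the restriction of $\theta$ to $A$, extended by zero when necessary. The positive constants $c,C$ may change from line to line. The relation $u_n\lesssim v_n$ means $|u_n|\le n^{o(1)}v_n$. All error terms are uniform in the coordinate, the fold and $\lambda$, and ``w.h.p.''\ means with probability tending to one. We put
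\[
b=\sqrt{2\log p},\qquad a=\frac b{\sqrt K}=\sqrt{\frac2\kappa},\qquad \rho=n^{-1/10},\qquad \Delta^{(k)}=\hat\theta^{(k)}-\theta^* .
\]

In the proofs we take $\tau=1$. Dividing $y$ by $\tau$ replaces $(\nu,\sigma,\lambda)$ by $(\nu\tau,\sigma/\tau^2,\lambda/\tau)$ for RePS, and $\lambda$ by $\lambda\tau^{q-2}$ for the bridge. This is harmless, since the fineness of the grid is used only at $\lambda=n^{-1+q/2+o(1)}$.

\section{Penalty computations}

\subsection{The penalty in the physical space}
It is known that product parametrizations induce bridge penalties \cite{Hoff}. For RePS we must also control the coupling through $M(\beta)$. For $M>0$, let $r_M$ be the inverse of the increasing bijection $f_M(\beta)=\beta(1-e^{-\nu\beta^3/M})$ of $[0,\infty)$. For RePS put $M_0=\sigma\log p$, $r=r_{M_0}$ and $\omega=(M_0/\nu)^{1/4}$. For the bridge put $r(x)=x^q$ and $\omega=1$.

\begin{lemma}[Near separability]\label{lem:penalty}
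The map $\phi$ is a bijection of $\mathbb R^p$. For both penalties and all large $n$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] $r(x)\ge\omega x^q$ for all $x\ge0$, and $r(x)=(1+O(n^{-1/3}))\omega x^q$ for $x\lesssim n^{-1/2}$. On a fixed compact subset of $(0,\infty)$, we have $r'\ge c$ and $r,r',r''\lesssim1$.
\item[(b)] $P(\theta)-P(\theta_A)\ge\sum_{j\notin A}r(|\theta_j|)$ for all $\theta$ and $A$. If $0<|\theta_j|\le C$, moving $\theta_j$ towards zero lowers $P$ at rate at least $c$.
\item[(c)] If $\|\theta-\theta^*\|_\infty\lesssim n^{-1/2}$ and $\theta_{\cS^c}$ has $d\le n$ non-zero entries, then
\[
0\le \frac{P(\theta)}{\sum_jr(|\theta_j|)}-1\lesssim\frac{1+d}n .
\]
\item[(d)] A minimizer $\theta$ of $Q_k$ with $\|\theta-\theta^*\|_\infty\lesssim n^{-1/2}$ has at most $n+2$ non-zero entries outside $\cS$.
\end{itemize}
\end{lemma}

\begin{proof}
For the bridge, (a)--(c) are immediate, and (d) follows from strict concavity as in Step 3. We treat RePS.

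\step{Step 1: Inversion and Monotonicity.}
With $\beta=r_M(x)>0$ and $v=\nu\beta^3/M$, we have $f_M'(\beta)=1-e^{-v}+3ve^{-v}\le3$ and
\begin{equation}\label{eq:elastic}
0\le\frac{\partial\log r_M(x)}{\partial\log M}=\frac{ve^{-v}}{1-e^{-v}+3ve^{-v}}\le\frac14 .
\end{equation}
The equation $\phi(\beta)=\theta$ holds exactly when $\beta_j=\sgn(\theta_j)r_M(|\theta_j|)$ and
\[
M=H(M,\theta):=\sigma\log\sum_j\exp\{r_M(|\theta_j|)^2/\sigma\}.
\]
Since $H\ge\max_jr_M(|\theta_j|)^2$, (\ref{eq:elastic}) shows that $\log M\mapsto\log H$ has derivative in $[0,1/2]$. It therefore has a unique fixed point $M_\theta\ge M_0$, and $\phi$ is a bijection. Moreover,
\begin{equation}\label{eq:mono}
H(M,\theta)\le M\quad\Longrightarrow\quad M_\theta\le M .
\end{equation}
In particular $M_\theta$ is non-decreasing in each $|\theta_j|$. Since $P(\theta)=\sum_jr_{M_\theta}(|\theta_j|)$ and $r_M'\ge1/3$, part (b) follows.

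\step{Step 2: Approximation.}
The bound $f_M(\beta)\le\nu\beta^4/M$ gives $r(x)\ge\omega x^{1/4}$. Let $x\le C$ and $M\ge M_0$. Then $v<1$ for large $n$, because $v\ge1$ would force $\beta\le2x$ and hence $v=O(1/M_0)$. Consequently $x=\beta v(1+O(v))$ and $x\ge\beta v/2$. Thus
\[
r_M(x)=(Mx/\nu)^{1/4}(1+O(v)),\qquad v\asymp x^{3/4}M^{-1/4}.
\]
Together with $r'=1/f'_{M_0}$ and $r''=-f''_{M_0}/(f'_{M_0})^3$, this proves (a).

In the setting of (c) or (d), $M_\theta\le M_0+C\sqrt{M_\theta}$, so $M_\theta\le2M_0$. Hence $\beta_j^2\le C\sqrt{\log p}$ on $\cS$, and $\beta_j=o(1)$ on $\cS^c$. In case (c) it follows that
\[
M_\theta-M_0\le\frac\sigma p\sum_j\big(e^{\beta_j^2/\sigma}-1\big)\lesssim\frac{1+d}n ,
\]
and (\ref{eq:elastic}) gives the claim.

\step{Step 3: Size of the Support.}
Freeze $M=M_\theta$. As $\beta\to0$ we have $\beta f_M''/f_M'\to3$, while the same ratio tends to $1$ for the function $e^{\beta^2/\sigma}$. So both $r_M$ and $\exp(r_M^2/\sigma)$ have negative second derivative at $|\theta_j|$, for each non-zero inactive entry. Suppose there are more than $n+2$ such entries. Then some non-zero direction supported on them lies in the kernel of $X$ and is orthogonal to the gradients of $\sum_jr_M(|\theta_j|)$ and $H(M,\theta)$ in these coordinates. A small step in this direction strictly lowers both functions. By (\ref{eq:mono}) it lowers $P$ without changing the loss, which is a contradiction.
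\end{proof}

\subsection{The scalar problem}
We record the usual facts about bridge thresholding. Put
\[
\alpha=\frac{2(1-q)}{2-q}=2(1-\gamma),\qquad \mu=\gamma\alpha^{1-q},\qquad \ell_w(x)=\tfrac12x^2-wx+\mu|x|^q .
\]
The function $x/2+\mu x^{q-1}$ on $(0,\infty)$ has minimum $1$, attained only at $\alpha$. Thus $\ell_1\ge0$, its zeros are $0$ and $\alpha$, and $\ell_1''(\alpha)=1-q/2>0$. For $w$ near $1$, $\ell_w$ therefore has a local minimizer $\xi(w)$, smooth in $w$, with $\xi(1)=\alpha$. Also $\ell_w(\alpha)=-\alpha(w-1)$.

Define the threshold $h=h(\lambda)$ and its standardized versions by
\[
\lambda\omega=\mu h^{2-q},\qquad t_k=\sqrt{m_k}\,h,\qquad t=t_1=\dots=t_K .
\]
Evaluating $\ell_1\ge0$ at $R^{-1/(1-q)}|x|/h$ and using Lemma \ref{lem:penalty}(a), we get
\begin{equation}\label{eq:scalar}
\lambda r(|x|)\ge\frac{h|x|}R-\frac{x^2}{2R^{2+q'}}\qquad\text{for } R\ge1,\text{ where } q'=\frac q{1-q}.
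\end{equation}

\section{Global minimizers and tuning parameter localization}

\subsection{Fold scores and concentration}
The variables $U_{jk}=\sum_{i\in\mathcal I_k}x_{ij}\epsilon_i/\|\epsilon_{\mathcal I_k}\|$ are independent and standard normal, as one sees by conditioning on $\epsilon$. Put
\[
Z_{j0}=\frac1{\sqrt K}\sum_{l=1}^KU_{jl},\qquad Z_{jk}=\frac1{\sqrt{K-1}}\sum_{l\ne k}U_{jl}\quad(k\ge1).
\]
Let $X^{(k)},\epsilon^{(k)}$ be the data outside $\mathcal I_k$, and put $G^{(k)}=X^{(k)\top}X^{(k)}/m_k$ and $g^{(k)}=X^{(k)\top}\epsilon^{(k)}/m_k$.

The expected number of inactive $j$ with $|Z_{jk}|>x$ is $N(x)=2(p-s)(1-\Phi(x))$. We repeatedly use the normal hazard bound
\begin{equation}\label{eq:hazard}
x\le-(\log N)'(x)\le x+1,\qquad x\ge0 .
\end{equation}
Define $\underline t$ by $N(\underline t)=L^{20}$. Since $\log L=o(\log p)$, every $x$ with $|\log N(x)|=O(\log L)$ satisfies $x\sim b$.

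\begin{lemma}[Concentration]\label{lem:event}
W.h.p.\ the following hold simultaneously for $0\le k\le K$, where statements about the fold $\mathcal I_k$ refer to $k\ge1$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] The entries of $G^{(k)}-I$ and of $\frac Kn\sum_{i\in\mathcal I_k}x_ix_i^\top-I$, and the numbers $\frac Kn\|\epsilon_{\mathcal I_k}\|^2-1$ and $\sqrt{m_k}g_j^{(k)}-Z_{jk}$, are $\lesssim n^{-1/2}$. Principal submatrices of $G^{(k)}-I$ of order at most $n^{2/3}$ have operator norm $\lesssim n^{-1/6}$. All $|U_{jk}|$ and $|Z_{jk}|$ are at most $(1+o(1))b$.
\item[(ii)] $N(x)/4\le\#\{j\notin\cS:|Z_{jk}|>x\}\le4N(x)$ for all $x\ge0$ with $N(x)\ge L$.
\item[(iii)] There is $\delta_n\lesssim n^{-1/2}$ such that, for all $\Delta\in\mathbb R^p$ and $v\in\{0,1\}$,
\[
\|v\epsilon^{(k)}-X^{(k)}\Delta\|\ge(1-\delta_n)\sqrt{m_k(v+\|\Delta\|^2)}-\underline t\,\|\Delta_{\cS^c}\|_1 .
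\]
\item[(iv)] For all $\lambda\in\Lambda$, the sum $V_k=\sum_{i\in\mathcal I_k}\{(\epsilon_i-x_i^\top\Delta^{(k)})^2-\epsilon_i^2\}$ satisfies
\[
\frac n{4K}\|\Delta^{(k)}\|^2-CL\le V_k\le\frac{2n}K\|\Delta^{(k)}\|^2+CL .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Gaussian and chi-square tails and union bounds. For the submatrices, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$ \cite[Chapter 6]{Wai}. Part (ii) follows from the binomial Chernoff bound at the levels $N(x)=2^iL$ and monotonicity.

Part (iii) is an inequality of the type proved in \cite{RWY}. We use Gordon's theorem \cite{Gor} in the form of \cite{TOH}. If $\Gamma\in\mathbb R^{m\times d}$, $\mathsf g\in\mathbb R^m$ and $\mathsf h\in\mathbb R^d$ have independent standard normal entries and $f$ is continuous, then
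\[
\UP\Big(\min_{\|w\|=1}\{\|\Gamma w\|+f(w)\}<x\Big)\le2\,\UP\Big(\min_{\|w\|=1}\{\|\mathsf g\|+\mathsf h^\top w+f(w)\}\le x\Big).
\]
Take $\Gamma=(\epsilon^{(k)},-X^{(k)})$ and $f(w)=\underline t\|w_{\cS^c}\|_1$. The second minimum is at least $\|\mathsf g\|-\|\mathsf h'\|$, where $\mathsf h'$ is $\mathsf h$ with its $p-s$ inactive entries soft-thresholded at $\underline t$. Both norms are $1$-Lipschitz functions of Gaussian vectors, and $\UE\|\mathsf h'\|^2\le CL^{20}$. So the minimum is at least $\sqrt{m_k}-CL^{10}$, except with probability $Ce^{-L}$. Homogeneity and a union bound over $k$ give (iii).

For (iv), condition on $\epsilon$ and on the training data. Then $V_k=\|\Delta^{(k)}\|^2\|\mathsf g\|^2-2\|\Delta^{(k)}\|\,\mathsf g^\top\epsilon_{\mathcal I_k}$ with $\mathsf g$ standard normal in $\mathbb R^{n/K}$. W.h.p., for all $K|\Lambda|$ pairs $(k,\lambda)$, we have $\frac Kn\|\mathsf g\|^2\in[\frac12,\frac32]$ and $|\mathsf g^\top\epsilon_{\mathcal I_k}|\le C\sqrt{nL/K}$. These imply (iv).
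\end{proof}

From now on we work on this event.

\subsection{Structure of the global minimizers}
Define the window $\cW=\{\lambda:\ t(\lambda)\ge\underline t,\ \lambda\le L^3n^{-1/2}\}$, and the bias vector $B=B(\lambda)$ by $B_j=\lambda r'(|\theta_j^*|)\sgn(\theta_j^*)$ for $j\in\cS$.

\begin{lemma}[Thresholding representation]\label{lem:structure}
Let $0\le k\le K$ and $A=\cS\cup\{j:|Z_{jk}|>(1-\rho)t_k\}$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] If $t\ge\underline t$ and $\|\Delta^{(k)}\|\lesssim n^{-1/8}$, then $|A|\lesssim1$ and $\hat\theta^{(k)}$ vanishes outside $A$.
\item[(b)] If $\lambda\in\cW$, the conclusion of (a) holds, and for $j\in A$ we have $\sqrt{m_k}\Delta_j^{(k)}=e_{jk}+O(n^{-1/9})$, where
\[
e_{jk}=\begin{cases}Z_{jk}-\sqrt{m_k}B_j,&j\in\cS,\\ \iota_{jk}\sgn(Z_{jk})\,t_k\,\xi(|Z_{jk}|/t_k),&j\in A\setminus\cS.\end{cases}
\]
Here $\iota_{jk}\in\{0,1\}$, and $\iota_{jk}=1$ if $|Z_{jk}|\ge(1+\rho)t_k$. If $\iota_{jk}=1$, then $|e_{jk}|=(\alpha+o(1))b$.
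\end{itemize}
\end{lemma}
We put $\iota_{jk}=e_{jk}=0$ for $j\notin A$.

\begin{proof}
We omit the index $k$ from $Q,G,g,\hat\theta$ and $\Delta$. Note that $\underline t/\sqrt{m_k}\le h$.

\step{Step 1: Exact Zeros.}
Lemma \ref{lem:event}(ii) gives $|A|\le CL^{20}$. Write $\Delta'=\Delta_{A^c}$. By Lemma \ref{lem:penalty}(b),
\[
0\ge Q(\hat\theta)-Q(\hat\theta_A)\ge\tfrac12\Delta'^\top G\Delta'+\Delta'^\top G\Delta_A-g^\top\Delta'+\lambda\sum_{j\notin A}r(|\Delta_j|).
\]
Lemma \ref{lem:event}(iii) with $v=0$ gives $\Delta'^\top G\Delta'\ge(1-\delta_n)^2\|\Delta'\|^2-2h\|\Delta'\|\|\Delta'\|_1$. By Lemma \ref{lem:event}(i), the cross term is $\lesssim n^{-1/8}h\|\Delta'\|_1$, and $|g_j|\le(1-\rho+n^{-1/2+o(1)})h$ on $A^c$. Apply (\ref{eq:scalar}) with $R=(1-\delta_n)^{-1}$. The right side above is then at least $(\rho-n^{-1/8+o(1)})h\|\Delta'\|_1$. Hence $\Delta'=0$, which proves (a).

\step{Step 2: Exclusion of Distant Minimizers.}
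Let $\lambda\in\cW$ and $R=(1+\|\Delta\|^2)^{1/2}$. Apply $x^2/2\ge x/R-1/(2R^2)$ to the normalized residual norm, then Lemma \ref{lem:event}(iii) with $v=1$, and then (\ref{eq:scalar}) on $\cS^c$. The $\ell_1$ terms cancel, leaving
\[
Q(\hat\theta)\ge1-\delta_n-\frac1{2R^2}-\frac{R^2-1}{2R^{2+q'}}=\frac12-\delta_n+\frac12(1-R^{-2})(1-R^{-q'}).
\]
Since $Q(\hat\theta)\le Q(\theta^*)\le\frac12+n^{-1/2+o(1)}$, we get $\|\Delta\|^4\lesssim n^{-1/2}$. So (a) applies.

\step{Step 3: Decoupling on $A$.}
By Lemmas \ref{lem:penalty} and \ref{lem:event}(i), the inequality $Q(\hat\theta)\le Q(\theta^*)$ now gives $\|\Delta\|^2\lesssim n^{-1/2}\|\Delta\|+n^{-3/2}$. Thus $\|\Delta\|\lesssim n^{-1/2}$. For $e$ supported on $A$ with $\|e\|\lesssim1$, the same lemmas and a Taylor expansion of $r$ on $\cS$ show that $m_kQ(\theta^*+e/\sqrt{m_k})$ equals a constant plus
\[
\sum_{j\in\cS}\tfrac12(e_j-Z_{jk}+\sqrt{m_k}B_j)^2+\sum_{j\in A\setminus\cS}t_k^2\,\ell_{Z_{jk}/t_k}(e_j/t_k)+O(n^{-1/4}).
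\]
The minimizers of the separate terms are $\lesssim1$. Therefore, at $e=\sqrt{m_k}\Delta$, each term is within $O(n^{-1/4})$ of its minimum. This settles $j\in\cS$.

For $j\in A\setminus\cS$, take $Z_{jk}>0$ by symmetry. Then $t_k\sim b$ and $w=Z_{jk}/t_k=1+o(1)$, so $e_j/t_k$ is close to $0$ or to $\alpha$. Near $0$ we have $\ell_w(x)\ge c|x|$, and near $\alpha$ we have $\ell_w(x)\ge\ell_w(\xi(w))+c(x-\xi(w))^2$. So $e_j/t_k$ is within $O(n^{-1/8})$ of $0$ or of $\xi(w)$. If $w\ge1+\rho$, the first case is impossible, because $\ell_w(\alpha)\le-\alpha\rho$.
\end{proof}

\subsection{Expansion of the criterion}
Fix $\lambda^\circ\in\Lambda$ with $t(\lambda^\circ)\sim2b$. Then $\lambda^\circ=n^{-1+q/2+o(1)}\in\cW$ and $n\|B(\lambda^\circ)\|^2\to0$. For every $\lambda\ge\lambda^\circ$ we have $A=\cS$.

\begin{lemma}[Localization and expansion]\label{lem:cv}
We have $\hat\lambda\in\cW$. There is a random variable $\CV_0$, not depending on $\lambda$, such that for $\lambda\in\cW$,
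\begin{equation}\label{eq:cv}
\CV(\lambda)=\CV_0+n\|B(\lambda)\|^2+D(\lambda)+o(1),
\end{equation}
where
\[
D(\lambda)=\frac1{K-1}\sum_{j\notin\cS}\sum_{k=1}^K\big(e_{jk}^2-2\sqrt{K-1}\,e_{jk}U_{jk}\big).
\]
In particular, $\CV(\lambda^\circ)=\CV_0+o(1)$.
\end{lemma}

\begin{proof}
At $\lambda^\circ$, Lemma \ref{lem:structure} gives $\|\Delta^{(k)}\|^2\le CL/n$ for all $k$. By Lemma \ref{lem:event}(iv), $\CV(\hat\lambda)\le\CV(\lambda^\circ)$ then implies $\|\Delta^{(1)}(\hat\lambda)\|^2\le CL^3/n$. In Steps 1 and 2 we take $\lambda=\hat\lambda$ and $k=1$, and put $e=\sqrt m\Delta$. Thus $\|e\|\le L^2$.

\step{Step 1: The Penalty Is Not Too Small.}
Suppose that $t<\underline t$. Then $N:=N(t)>L^{20}$ and $\lambda\lesssim n^{-1+q/2}$. Drop the quadratic part of the loss, and use Lemma \ref{lem:penalty} and (\ref{eq:scalar}) with $R=1$:
\[
m\{Q(\hat\theta^{(1)})-Q(\theta^*)\}\ge-\sum_{j\notin\cS}(\sqrt m|g_j|-t)_+|e_j|-\tfrac12\|e\|^2-Cb\|e\|-1 .
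\]
The sum has at most $C\min(N,n)$ non-zero terms, by Lemma \ref{lem:penalty}(d) and by Lemma \ref{lem:event}(ii) at $x=(t-1/b)_+$. So the right side is at least $-CL^3\sqrt{\min(N,n)}$.

On the other hand, at least $cN$ inactive $j$ have $|Z_{j1}|>t+1/b$. Choose $d=\lfloor\min(cN,n^{2/3})\rfloor$ of them, and put $t'=t+1/(2b)$. Form $\theta'$ from $\theta^*$ by giving these coordinates the values $\sgn(Z_{j1})\alpha t'/\sqrt m$. For each of them, $t'^2\ell_{|Z_{j1}|/t'}(\alpha)\le-\alpha/(4b^2)$. Since $t\le t'$, Lemmas \ref{lem:penalty}(a),(c) and \ref{lem:event}(i) give
\[
m\{Q(\theta')-Q(\theta^*)\}\le d\,\{-\alpha/(4b^2)+O(n^{-1/7})\}\le-cd/L .
\]
Minimality now forces $\min(N,n^{2/3})\le CL^4\sqrt{\min(N,n)}$. This is false both for $L^{20}<N\le n^{2/3}$ and for $N>n^{2/3}$. Hence $t\ge\underline t$.

\step{Step 2: The Penalty Is Not Too Large.}
Lemma \ref{lem:structure}(a) now shows that $\Delta$ is supported on $A$. Moving an active coordinate $j$ towards zero cannot lower $Q$. By Lemma \ref{lem:penalty}(b), $c\lambda\le|g_j-(G\Delta)_j|\le CL^2n^{-1/2}$. Thus $\hat\lambda\in\cW$.

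\step{Step 3: Cancellation of the Linear Bias Term.}
For $\lambda\in\cW$, Lemmas \ref{lem:event}(i) and \ref{lem:structure}(b) give
\[
V_k=\frac1{K-1}\sum_{j=1}^p\big(e_{jk}^2-2\sqrt{K-1}\,e_{jk}U_{jk}\big)+O(n^{-1/10}).
\]
Sum over $k$. For $j\in\cS$, the term linear in $B_j$ vanishes, because $\sum_{k\ge1}Z_{jk}=\sqrt{K-1}\sum_kU_{jk}$. The quadratic term is $KmB_j^2/(K-1)=nB_j^2$. The remaining active terms do not depend on $\lambda$.
\end{proof}

\section{Oracle property with few folds}

\begin{theorem}[Selection of a micro-penalty]\label{thm:normal}
Under Assumption \ref{ass}, $\sqrt n\,\hat\lambda\to0$ in probability, $\UP(\cS\subseteq\hat\cS)\to1$, and
\[
\sqrt n(\hat\theta_\cS-\theta^*_\cS)\stackrel d\longrightarrow\mathcal N(0,\tau^2I_s).
\]
\end{theorem}

\begin{proof}
If $\hat\lambda\le\lambda^\circ$, then $n\|B(\hat\lambda)\|^2=o(1)$. If $\hat\lambda>\lambda^\circ$, then $D(\hat\lambda)=0$, and (\ref{eq:cv}) gives the same conclusion. Since $|B_j|\ge c\lambda$, we get $\sqrt n\hat\lambda\to0$. Lemma \ref{lem:structure}(b) with $k=0$ gives $\sqrt n(\hat\theta_j-\theta_j^*)=Z_{j0}+o(1)$ for $j\in\cS$, which proves the other claims.
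\end{proof}

The oracle property thus reduces to the absence of false positives.

\begin{theorem}[Support recovery]\label{thm:few}
Under Assumption \ref{ass}, if $K=o(\log p)$, then $\UP(\hat\cS=\cS)\to1$.
\end{theorem}

\begin{proof}
Here $a\to\infty$. Define $t^\sharp$ by $N(t^\sharp)=a$, so that $\underline t\le t^\sharp\sim b$.

\step{Step 1: Low Thresholds Are Rejected.}
Put
\[
N_1(x)=\frac1K\sum_{k=1}^K\sum_{j\notin\cS}1\{|Z_{jk}|>x\},\qquad N_2(x)=\frac1K\sum_{k=1}^K\sum_{j\notin\cS}|U_{jk}|\,1\{|Z_{jk}|>x\}.
\]
Since $U_{jk}$ is independent of $Z_{jk}$, we have $\UE N_1=N$ and $\UE N_2\le N$. Each inner sum has variance at most $N$, and so do the averages, whatever the dependence between folds. Apply Chebyshev's inequality at the levels $N(x)=2^{i-1}a$, $i\ge0$, and use monotonicity. With probability $1-O(1/a)$, we get $N_1\ge N/4$ and $N_2\le4N$ wherever $a/2\le N\le2L^{20}$. For $t\in[\underline t,t^\sharp]$, Lemma \ref{lem:structure}(b) then gives
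\[
D(\lambda)\ge\frac{Kb^2}{K-1}\Big\{\frac{\alpha^2}2N_1((1+\rho)t)-\frac2aN_2((1-\rho)t)\Big\}\ge cb^2N(t)\to\infty .
\]
Comparison with $\lambda^\circ$ shows that $t(\hat\lambda)>t^\sharp$ w.h.p.

\step{Step 2: Return to the Full Sample.}
We have $t_0^2=t^2+t^2/(K-1)$. By (\ref{eq:hazard}), the expected number of inactive $j$ with $|Z_{j0}|>(1-\rho)t^\sharp\sqrt{K/(K-1)}$ is at most $2ae^{-a^2/3}\to0$. So Lemma \ref{lem:structure} with $k=0$ gives $\FP=0$ w.h.p.
\end{proof}

\section{False positives with many folds}

\subsection{Shot noise approximation}
In this section $a=O(1)$, so $K\to\infty$ and $L=O(K)$. We index the penalty by $u=u(\lambda)=-\log N(t_0)$. On $\cW$ we have $u\ge-20\log L$.

By (\ref{eq:hazard}), when $|u|=O(\log L)$ we have $du/d\log\lambda=O(b^2)$ and $N(t)\le CN(t_0)$. Since $b^2/L\le a^2$, Assumption \ref{ass}(iii) implies that
\begin{equation}\label{eq:mesh}
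\text{each point of }[-10\log L,\log L]\text{ is within }o(a)\text{ of }u(\Lambda\cap\cW).
\end{equation}
Put $F(\lambda)=\{\CV(\lambda)-\CV_0\}/(2\alpha b^2)$, $\chi(z)=e^{-(1+a)|z|}$, and
\[
\cR_a(u)=\sum_{\zeta\in\Pi}\Big[1\{\zeta>u\}+\frac1a\chi\Big(\frac{\zeta-u}a\Big)\Big].
\]

\begin{lemma}[The criterion as a shot noise]\label{lem:shot}
Suppose that $a=O(1)$. There are a deterministic sequence $\eta_n\to0$ and a coupling of the data with $\Pi$ such that, w.h.p., for all $\lambda\in\cW$,
\begin{align*}
F(\lambda)&\ge\Psi_a(u)-\eta_n\{\cR_a(u)+1\},\\
F(\lambda)&\le\Psi_a(u)+\eta_n\{\cR_a(u)+1\}\qquad\text{if }u\le\log L,
\end{align*}
and $\hat u=u(\hat\lambda)$ satisfies $\Pi(\hat u+\eta_n,\infty)\le\FP\le\Pi(\hat u-\eta_n,\infty)$. The same holds if $a$ is replaced by any sequence $a(1+o(1))$.
\end{lemma}

The first term of $\psi_a$ is the charge for variables near the threshold. It plays the role of the search degrees of freedom of Tibshirani \cite{Tib}. The second term is the reward for variables that the training samples select.

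\begin{proof}
\step{Step 1: Poisson Coupling.}
For $j\notin\cS$ let $\zeta_j=-\log N(|Z_{j0}|)$, and let $\mathcal J=\{j\notin\cS:\zeta_j\ge-21\log L\}$. The $e^{-\zeta_j}$ are independent and uniform on $(0,p-s)$. The law of $|\mathcal J|$ is binomial, and lies within total variation distance $L^{42}/(p-s)\to0$ of the Poisson law. So we may assume that, w.h.p., the $\zeta_j$ with $j\in\mathcal J$ are exactly the points of $\Pi$ above $-21\log L$. Also $|\mathcal J|\le2L^{21}$ and $\max_j\zeta_j\le\frac12\log L$ w.h.p.

The expected number of pairs $(j,k)$, with $j\notin\cS$ and $k\ge1$, for which $|Z_{jk}|>(1-\rho)\underline t$ is at most $2L^{21}$. By the independence of $U_{jk}$ and $Z_{jk}$, w.h.p.\ all these pairs have $|U_{jk}|\le C\sqrt{\log L}$. The identity $Z_{j0}=\sqrt{1-1/K}\,Z_{jk}+U_{jk}/\sqrt K$ then gives $|Z_{j0}|\ge\underline t-C\sqrt{\log L}/b$, so $j\in\mathcal J$ by (\ref{eq:hazard}). Thus only indices in $\mathcal J$ contribute to $D(\lambda)$.

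\step{Step 2: Fluctuations between Folds.}
Put $Y_j=\sqrt{1-1/K}\,|Z_{j0}|$ and $W_{jk}=\sgn(Z_{j0})(Z_{j0}/\sqrt K-U_{jk})$. The vector $(W_{jk})_k$ is independent of $Z_{j0}$, and has the law of a standard normal sample centered at its mean. In particular $\sum_kW_{jk}=0$. We have
\begin{equation}\label{eq:W}
\begin{split}
\sgn(Z_{j0})Z_{jk}&=Y_j+W_{jk}/\sqrt{K-1},\\
\sgn(Z_{j0})\sqrt{K-1}\,U_{jk}&=Y_j-\sqrt{K-1}\,W_{jk}.
\end{split}
\end{equation}
The empirical distribution function of $K$ independent observations deviates uniformly by more than $x$ with probability at most $2e^{-2Kx^2}$ \cite{Mas}. Combine this with Gaussian tail bounds for the sample mean and maximum. W.h.p., for every $j\in\mathcal J$, we get $\max_k|W_{jk}|\le C_0\sqrt{\log K}$, and the empirical distribution function of $(W_{jk})_k$ is within $2K^{-2/5}$ of $\Phi$.

\step{Step 3: The Contribution of One Variable.}
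Let $u\le\log L$ and $j\in\mathcal J$. Then $t$, $t_0$ and $Y_j$ are all $(1+o(1))b$, and every $Z_{jk}$ has the sign of $Z_{j0}$. Put $z=(\zeta_j-u)/a$. By (\ref{eq:hazard}),
\[
\tilde z:=\sqrt{K-1}\,(Y_j-t)=(1+o(1))z .
\]
By (\ref{eq:W}), $\iota_{jk}=1\{W_{jk}>-\tilde z\}$ unless $|W_{jk}+\tilde z|\le\rho t\sqrt K$, and $\rho t\sqrt K\le1/K$. When $\iota_{jk}=1$, we have $|e_{jk}|=t\xi(Y_j/t)+O(|W_{jk}|/\sqrt K)$. Let $D_j$ be the $j$th summand of $D(\lambda)$. Insert (\ref{eq:W}), and use $\max_kW_{jk}^2=o(b^2)$ and $(2-\alpha)/2=\gamma$:
\[
\frac{D_j}{2\alpha b^2}=\frac{1+o(1)}a\cdot\frac1K\sum_k\iota_{jk}W_{jk}-(\gamma+o(1))\cdot\frac1K\sum_k\iota_{jk}.
\]
We claim that
\begin{equation}\label{eq:point}
\Big|\frac{D_j}{2\alpha b^2}-\psi_a(\zeta_j-u)\Big|\le o(1)\Big[1\{z>0\}+\frac{\chi(z)}a\Big].
\end{equation}

If $|z|>2C_0\sqrt{\log K}$, then all $\iota_{jk}$ equal $1\{z>0\}$, so $\sum_k\iota_{jk}W_{jk}=0$. Here (\ref{eq:point}) follows from $\Phi'(z)+\Phi(-|z|)=o(\chi(z))$.

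Otherwise, Step 2 and integration by parts show that the two averages are $\Phi'(\tilde z)+O(K^{-1/3})$ and $\Phi(\tilde z)+O(K^{-1/3})$. In this range $K^{-1/3}=o(\chi(z))$. Replacing $\tilde z$ by $z$ also costs $o(\chi(z))$, by the Gaussian decay of $\Phi'$ and $\Phi''$. This proves (\ref{eq:point}).

\step{Step 4: Summation.}
A point of $\Pi$ below $-21\log L$ has $z\le-c\log L$, so it satisfies (\ref{eq:point}) with $D_j$ replaced by $0$. The same is true of every point when $u>\log L$. In that case $D(\lambda)=0$, since $|Z_{jk}|\le(1-\rho)t$ holds for all inactive $j$ already at $u=\log L$.

Now sum over $\Pi$ and use (\ref{eq:cv}). The term $n\|B\|^2$ is non-negative, and it is $o(1)$ when $u\le\log L$. This gives the bounds on $F$. The bounds on $\FP$ follow from Lemma \ref{lem:structure} with $k=0$ and (\ref{eq:hazard}). Throughout we used only $a\sim b/\sqrt K$, which proves the last assertion.
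\end{proof}

\subsection{The critical regime}

\begin{theorem}[Limit law of the false positives]\label{thm:critical}
Under Assumption \ref{ass}, suppose that $K/\log p\to\kappa_0\in(0,\infty)$, and let $a_0=\sqrt{2/\kappa_0}$. Almost surely, the function $\Psi_{a_0}$ in (\ref{eq:Psi}) has a unique minimizer $u^*$ in $(-\infty,+\infty]$, and
\[
\FP\stackrel d\longrightarrow\Pi(u^*,\infty).
\]
The limit is at least one with positive probability.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:shot} with $a_0$ in place of $a$, and drop this subscript. Order the points of $\Pi$ as $\zeta_1>\zeta_2>\cdots$.

\step{Step 1: Behavior at the Two Ends.}
Almost surely, $e^u\Pi(u,\infty)$ is bounded and tends to $1$ as $u\to-\infty$. Since $\Psi(u)=\int\psi'(x)\Pi(u+x,\infty)\,dx$, dominated convergence gives
\[
\lim_{u\to-\infty}e^u\Psi(u)=\int\psi(x)e^{-x}dx=(1-\gamma)e^{a_0^2/2}>0 .
\]
In the same way, $e^u\cR(u)$ is bounded on $\mathbb R$. The function $\Psi$ is continuous on $(-\infty,+\infty]$, so it attains its minimum.

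\step{Step 2: Uniqueness.}
Given the other points, $\zeta_i$ has a density. As a function of $\zeta_i$, the value $\min\Psi$ is Lipschitz, so it is almost surely differentiable at the realized point. For any minimizer $u$, the value $\Psi(u)$, viewed as a function of $\zeta_i$, lies above $\min\Psi$ and touches it there. So the derivative equals $\psi'(\zeta_i-u)$, read as $0$ if $u=\infty$. Two minimizers $u,u'$ thus satisfy $\psi'(\zeta_i-u)=\psi'(\zeta_i-u')$ for all $i$. But $\zeta_i\to-\infty$, and
\[
\psi'(x)=-a_0^{-1}\Phi'(x/a_0)\,(x/a_0^2+\gamma)
\]
is positive and strictly increasing near $-\infty$. Hence $u=u'$.

Moreover, $u^*\notin\Pi$ almost surely. Indeed, $u^*=\zeta_i$ would require $\sum_{l\ne i}\psi'(\zeta_l-\zeta_i)=-\psi'(0)\ne0$. As a function of $\zeta_i$, the left side is real analytic on $\mathbb R$ and tends to $0$ at $+\infty$. So the equation has only countably many solutions.

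\step{Step 3: Convergence.}
Compare $\hat\lambda$ with a grid point near $u^*$, supplied by (\ref{eq:mesh}), or with $\lambda^\circ$ if $u^*=\infty$. Lemma \ref{lem:shot} gives
\[
\Psi(\hat u)-\eta_n\cR(\hat u)\le\Psi(u^*)+o_{\UP}(1).
\]
By Step 1, $\hat u$ is bounded below in probability, and so $\eta_n\cR(\hat u)=o_{\UP}(1)$. By uniqueness, $\hat u$ approaches $u^*$ in probability in $(-\infty,+\infty]$. Since $u^*\notin\Pi$, we get $\FP=\Pi(u^*,\infty)$ w.h.p.

\step{Step 4: Positivity.}
Fix $\zeta_2,\zeta_3,\dots$ and let $\zeta_1\to\infty$. Then $\Psi((\zeta_1+\zeta_2)/2)\to-\gamma$, whereas $\inf_{u\ge\zeta_1}\Psi(u)\ge-\gamma/2-o(1)$. So $u^*<\zeta_1$ for all large $\zeta_1$. Given the other points, $\zeta_1-\zeta_2$ is standard exponential, so this event has positive probability.
\end{proof}

\subsection{The supercritical regime}
When $a\to0$, the minimum of $\Psi_a$ is produced by the most unusual of about $1/a$ nearly independent windows. The next proof balances their number against a large deviation probability, as in the Erd\H os--R\'enyi law of large numbers \cite{ER}.

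\begin{theorem}[Exact growth of the false positives]\label{thm:many}
Under Assumption \ref{ass}, if $\kappa=K/\log p\to\infty$, then, with $c_q$ as in (\ref{eq:cq}),
\[
\frac{\FP}{\sqrt\kappa\,\log\kappa}\longrightarrow c_q\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Here $a\to0$. Put
\[
T=\log(1/a),\qquad w(u)=ae^{-u},\qquad w_*=\frac T{\vartheta_*d_*},\qquad \Upsilon(\vartheta)=\gamma\vartheta-J(\vartheta).
\]
Then $T\le\log L$, $\Upsilon(\vartheta_*)=0$ and $\Upsilon'(\vartheta_*)=d_*$. We show that $w(\hat u)/w_*\to1$ in probability.

\step{Step 1: Discretization and Laplace Transforms.}
For $|z-z'|\le1$, the numbers $\Phi'(z')$, $|\Phi''(z')|$ and $\chi(z')$ are at most $C\chi(z)$. Hence Lemma \ref{lem:shot} yields a sequence $\eta_n'\to0$ with the following property. If $u(\lambda)\le T$, and $|u-u(\lambda)|$ is at most $a/T$ or at most the mesh in (\ref{eq:mesh}), then
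\begin{equation}\label{eq:sandwich}
F^-(u)-o(1)\le aF(\lambda)\le F^+(u)+o(1),\qquad F^\pm=a\Psi_a\pm\eta_n'a\cR_a .
\end{equation}
The points $z=(\zeta-u)/a$ form a Poisson process with intensity $w(u)e^{-az}dz$, and $F^\pm(u)$ is the sum over these points of
\[
f^\pm(z)=\Phi'(z)-\gamma a\Phi(z)\pm\eta_n'\big[a1\{z>0\}+\chi(z)\big].
\]
Write $F^\pm=F^\pm_{\rm in}+F^\pm_{\rm out}$, splitting the sum according to whether $|z|<T$. The two parts are independent.

On $|z|<T$, we have $f^\pm=\Phi'+O(a+\eta_n'\chi)$ and $aT\to0$. On $z\ge T$, we have $f^\pm=-(\gamma+o(1))a+O(\chi)$, and on $z\le-T$, we have $f^\pm=O(\chi)$. The exponential formula for Poisson processes therefore gives, for each fixed real $\vartheta$ and uniformly in $u$,
\begin{equation}\label{eq:laplace}
\begin{split}
\log\UE e^{-\vartheta F^\pm_{\rm in}(u)}&=w(u)\{-J(\vartheta)+o(1)\},\\
\log\UE e^{-\vartheta F^\pm_{\rm out}(u)}&=w(u)\{\gamma\vartheta+o(1)\}.
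\end{split}
\end{equation}

\step{Step 2: A Deep Minimum Exists.}
Fix $\delta>0$. Define $u_0$ by $w(u_0)=w_*$, and note that $-2\log L\le u_0\le0$. In $[u_0,u_0+1/T]$ take $\lfloor e^T/(2T^2)\rfloor$ sites spaced $2aT$ apart. At these sites $w(u)\sim w_*$, and the variables $F^+_{\rm in}(u)$ are independent.

Chernoff's bound and (\ref{eq:laplace}) with a large negative $\vartheta$ give $\UP(F^+_{\rm out}(u)>(\delta-\gamma)w_*)\le e^{-2T}$. So w.h.p.\ this event occurs at no site.

Since $J$ is finite and differentiable on $\mathbb R$, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} shows that $F^+_{\rm in}(u)/w_*$ satisfies a large deviation principle with speed $w_*$, along any sequence of sites. Its rate at the point $J'(\vartheta)$ is $J(\vartheta)-\vartheta J'(\vartheta)$. This rate is strictly increasing in $\vartheta>0$ and equals $\vartheta_*d_*$ at $\vartheta_*$. Taking $\vartheta$ slightly below $\vartheta_*$, we obtain, for some $c>0$ and at every site,
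\[
\UP\big(F^+_{\rm in}(u)<(J'(\vartheta_*)+\delta)w_*\big)\ge e^{-(1-c)T}.
\]
There are $e^{T-o(T)}$ independent trials, so w.h.p.\ one of them succeeds. At that site $F^+(u)\le-(d_*-2\delta)w_*$. By (\ref{eq:mesh}) and (\ref{eq:sandwich}), for every $\delta>0$,
\begin{equation}\label{eq:deep}
aF(\hat\lambda)\le-(d_*-3\delta)w_*\qquad\text{w.h.p.}
\end{equation}

\step{Step 3: No Other Location Competes.}
W.h.p.\ $\Pi$ has no point above $T$. On this event, $|\Psi_a(u)|\le C\cR_a(u)\le C\cR_a(T)$ for $u\ge T$. Since $\UE\cR_a(T)\le3e^{-T}$, Lemma \ref{lem:shot} and (\ref{eq:deep}) give $\hat u\le T$ w.h.p.

Fix $\eta\in(0,1)$. Choose $\delta'\in(0,\vartheta_*)$ so small that
\[
(1+\eta)\Upsilon(\vartheta_*-\delta')<-\delta'd_*,\qquad(1-\eta)\Upsilon(\vartheta_*+\delta')<\delta'd_* .
\]
For fixed $\vartheta>0$, (\ref{eq:laplace}) gives
\[
\UP\big(F^-(u)\le-(d_*-4\delta)w_*\big)\le\exp\big[-\vartheta(d_*-4\delta)w_*+w(u)\{\Upsilon(\vartheta)+o(1)\}\big].
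\]
Recall that $\vartheta_*d_*w_*=T$, and take $\delta$ sufficiently small. If $w(u)\le(1-\eta)w_*$, the choice $\vartheta=\vartheta_*+\delta'$ bounds the probability by $e^{-(1+c)T}$. If $w(u)\ge(1+\eta)w_*$, the choice $\vartheta=\vartheta_*-\delta'$ bounds it by
\[
e^{-(1+c)T}\,e^{-c\{w(u)-(1+\eta)w_*\}} .
\]
Sum these bounds over the multiples of $a/T$ that are at most $T$. Each unit interval contains $O(Te^T)$ of them. The first range has length $O(T)$, and in the second $w(u)$ grows geometrically from one unit interval to the next. So the total tends to zero. By (\ref{eq:sandwich}) and (\ref{eq:deep}), we conclude that $|w(\hat u)/w_*-1|\le2\eta$ w.h.p.

\step{Step 4: Counting.}
Lemma \ref{lem:shot} and the law of large numbers for $\Pi$ now give $\FP=(1+o_{\UP}(1))w_*/a$. Since $a=\sqrt{2/\kappa}$, we have $w_*/a\sim c_q\sqrt\kappa\log\kappa$.
\end{proof}

\begin{corollary}[Necessary and sufficient number of folds]\label{cor}
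Under Assumption \ref{ass}, the cross-validated RePS or bridge estimator has the oracle property, meaning that $\UP(\hat\cS=\cS)\to1$ and $\sqrt n(\hat\theta_\cS-\theta_\cS^*)\stackrel d\to\mathcal N(0,\tau^2I_s)$, if and only if $K=o(\log p)$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems \ref{thm:normal} and \ref{thm:few}. If $K/\log p$ does not tend to zero, it converges in $(0,\infty]$ along a subsequence. Along that subsequence, Theorem \ref{thm:critical} or Theorem \ref{thm:many} shows that $\UP(\FP\ge1)$ has a positive limit.
\end{proof}

\section{Concluding remarks}
In the model studied here, the selection behavior of cross-validated RePS is governed by the single ratio $K/\log p$. For $K=10$ and $p=1000$ this ratio is about $1.4$. This suggests that Theorem \ref{thm:critical} is a better guide to such sizes than Theorem \ref{thm:few}, although we have not assessed the finite-sample accuracy of either.

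The results concern global minimizers, a fine grid, and the convention that the same $\lambda$ multiplies the penalty in the training and final fits. They do not cover the local solution reached from a Lasso warm start, correlated covariates, or Cox's model. They also exclude leave-one-out cross-validation, where the fold scores are far from Gaussian and the kernel in (\ref{eq:Psi}) can be expected to change.

\end{document}
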